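# A Non-Asymptotic Convergence Result for Mirror Descent with Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Riofrío, and Cevher proved that mirror descent with Armijo line search converges for locally relatively smooth objective functions. Their theorem gives no rate, and leaves open the complexity of the method for quantum state tomography and portfolio selection. We prove an explicit $O(1/k)$ rate when the relative smoothness constant may grow linearly with the norm of the gradient. Neither the gradient nor the iterates need be bounded. For tomography in dimension $d$, the method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}d\log d)$ iterations on every data-set, and we show that this is tight up to a factor of order $\log(d/\varepsilon)$. For portfolio selection, $O(\varepsilon^{-2}\log^2 d)$ iterations also suffice. At fixed accuracy, the linear dependence on the dimension is therefore caused by non-commutativity.

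## 1 Introduction

We study the problem
$$f^\star=\inf\{f(x)\mid x\in\mathcal X\},\tag{P}$$
where $\mathcal X$ is a closed convex subset of a finite-dimensional Euclidean space, $f$ is convex, and $f^\star$ is finite. For a convex function $h$, write
$$D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
A mirror descent step of size $\alpha$ moves $x$ to
$$x(\alpha):=\arg\min\{\alpha\langle\nabla f(x),y-x\rangle+D_h(y,x)\mid y\in\mathcal X\}.$$
Armijo line search shrinks $\alpha$ until $f$ decreases by a fixed fraction of the amount predicted by its linearization. Two conditions underlie the standard guarantees.

1. *Relative smoothness:* $D_f\le LD_h$ for a single constant $L$. Mirror descent then has an $O(1/k)$ rate [3, 17].
2. *Local relative smoothness:* each point of $\mathcal X\cap\operatorname{dom}f$ has a neighborhood on which $D_f\le LD_h$, with $L$ depending on the point. Li, Riofrío, and Cevher [14] proved that Armijo line search then gives $f(x_k)\to f^\star$, provided that the iterates are bounded and $\mathcal X\cap\operatorname{dom}f\subseteq\operatorname{dom}h$.

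The following problem satisfies the second condition but, in general, not the first [14].

**Example 1.** Maximum-likelihood *quantum state tomography* (QST) minimizes
$$f_{\rm QST}(x):=-\frac1n\sum_{i=1}^n\log\operatorname{Tr}(M_ix)\quad\text{on}\quad\mathcal D:=\{x\in\mathbb C^{d\times d}\mid x\succeq0,\ \operatorname{Tr}x=1\},$$
where the $M_i$ are non-zero positive semi-definite matrices. Mirror descent with the negative von Neumann entropy $h(x)=\operatorname{Tr}(x\log x-x)$ is the *exponentiated gradient method*, for which $x(\alpha)\propto\exp(\log x-\alpha\nabla f(x))$. The factor $1/n$ is absent in [14]. It only rescales the step sizes and the accuracy.

One could try to obtain a rate from the largest local constant on the initial level set. That constant can be exponential in the sample size, even for one qubit.

**Proposition 1.** *For $d=2$ and every $n\ge4$, there are an instance of $f_{\rm QST}$ and a point $x$ with $f_{\rm QST}(x)\le f_{\rm QST}(I/2)$ at which every local relative smoothness constant is at least $2^{n/2}/(2n)$.*

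The proof is in Appendix A.

We therefore seek no uniform lower bound on the step sizes. Instead, we show that the *step-size-weighted average* of the gradient norms stays bounded along every Armijo trajectory. If only large gradients can force small steps, this yields a rate.

### 1.1 Related work

Mirror descent goes back to [18, 5], and the line search to [1, 6]. An early analysis of their combination is in [2].

The extensions of [14] known to us are asymptotic. Li and Cevher [13] treat the exponentiated gradient method for differentiable objectives, assuming a non-singular limit point. Elshiaty, Vanmaele, and Petra [10] study a Riemannian Armijo rule on the orthant. Ou, Latafat, and Themelis [19] prove convergence of adaptive and backtracking Bregman methods, requiring relative smoothness only on compact subsets of $\operatorname{int}\operatorname{dom}h$.

The idea of a smoothness constant that grows with the gradient norm is due to Zhang et al. [24]. Euclidean rates under such conditions appear in [21] and, with line search, in [12, 22]. Yu et al. [23] prove an $O(1/k)$ rate for constant-step mirror descent with strongly convex $h$, when the Hessian norm is sub-quadratic in the gradient norm. Their proof bounds the gradient uniformly along the trajectory. Their hypothesis excludes the logarithmic loss, since the second derivative of $-\log t$ is the square of the first.

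Other algorithms have rates for our applications. In particular, Lin, Cheng, and Li [15] extend Cover's method [9] to QST, and show that its averaged iterate is $\varepsilon$-optimal after $\varepsilon^{-1}\log d$ iterations. See [8] for recent work on such multiplicative methods. Our lower bound shows that the Armijo method cannot match this in the worst case, despite the speed observed in [14].

### 1.2 Contributions

The main result, Theorem 1, gives an explicit last-iterate $O(1/k)$ rate for the unmodified algorithm of [14], under a gradient-dependent form of relative smoothness. It holds for any Legendre function $h$. For such $h$, it also recovers the asymptotic theorem of [14] under weaker conditions.

For QST, Corollary 2 and Theorem 2 place the worst-case number of iterations between
$$\Omega\!\left(\frac{d\log d}{\varepsilon\log(d/\varepsilon)}\right)\quad\text{and}\quad O\!\left(\frac{d\log d}{\varepsilon}\right).$$
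For portfolio selection, Corollary 1 and Proposition 5 give $O(\varepsilon^{-1}\log d\cdot\min\{d,\varepsilon^{-1}\log d\})$ iterations. To our knowledge, these are the first data-independent complexity bounds for this algorithm on either problem.

## 2 Mirror Descent with Armijo Line Search

Let $f$ and $h$ be closed proper convex functions, and fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The function $h$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h\|_*\to\infty$ at the boundary of that set. Put $\tilde{\mathcal X}:=\mathcal X\cap\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}h$. The following is assumed throughout.

**Assumption 1.** The function $h$ is Legendre, $\mathcal X\cap\operatorname{dom}f\subseteq\operatorname{cl}\operatorname{dom}h$, and $f$ is differentiable at each point of $\tilde{\mathcal X}$. For all $x\in\tilde{\mathcal X}$ and $\alpha\ge0$, the minimizer $x(\alpha)$ exists, is unique, and belongs to $\tilde{\mathcal X}$.

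Example 1 satisfies the assumption, with $\tilde{\mathcal X}$ the set of non-singular density matrices.

**Algorithm 1.** Fix $\bar\alpha>0$, $r,\tau\in(0,1)$, and $x_0\in\tilde{\mathcal X}$. For $k=1,2,\dots$, let $\alpha_k$ be the first of the trial steps $\bar\alpha,r\bar\alpha,r^2\bar\alpha,\dots$ that satisfies
$$f(x(\alpha))\le f(x)+\tau\langle\nabla f(x),x(\alpha)-x\rangle\tag{1}$$
at $x=x_{k-1}$, and set $x_k:=x_{k-1}(\alpha_k)$.

We use the notation
$$\Delta:=f(x_0)-f^\star,\qquad B:=\frac{\bar\alpha\Delta}{\tau},\qquad\kappa:=r(1-\tau),\qquad S_k:=\sum_{i=1}^k\alpha_i,$$
and $\tilde{\mathcal X}_0:=\{x\in\tilde{\mathcal X}\mid f(x)\le f(x_0)\}$. The symmetrized divergence is
$$J_h(y,x):=D_h(y,x)+D_h(x,y)=\langle\nabla h(y)-\nabla h(x),y-x\rangle .$$

The optimality condition for $x(\alpha)$ reads
$$\langle\alpha\nabla f(x)+\nabla h(x(\alpha))-\nabla h(x),\,u-x(\alpha)\rangle\ge0,\qquad\forall u\in\mathcal X.\tag{2}$$
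Thus, for $\alpha>0$, we have $x(\alpha)=x$ exactly when $x$ solves (P). Taking $u=x$ gives
$$\alpha\langle\nabla f(x),x-x(\alpha)\rangle\ge J_h(x(\alpha),x)\ge0.\tag{3}$$
The test (1) is equivalent to $D_f(x(\alpha),x)\le(1-\tau)\langle\nabla f(x),x-x(\alpha)\rangle$. By (3), it holds whenever
$$\alpha D_f(x(\alpha),x)\le(1-\tau)J_h(x(\alpha),x),\tag{4}$$
and it holds strictly if (4) is strict.

## 3 Gradient-Dependent Relative Smoothness

This section states our condition and gives several ways of verifying it.

**Definition 1.** Let $L_0,L_1\ge0$ and $L(x):=L_0+L_1\|\nabla f(x)\|_*$. The function $f$ is *$(L_0,L_1)$-smooth relative to $h$ on* $U\subseteq\tilde{\mathcal X}$ if
$$D_f(x(\alpha),x)\le L(x)\,J_h(x(\alpha),x)$$
for all $x\in U$ and all $\alpha>0$ with $\alpha L(x)\le1$.

Relative smoothness implies this with $L_1=0$. So does the condition of [14] on bounded sets, when $h$ is strongly convex.

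**Proposition 2.** *Suppose that $f$ is locally smooth relative to $h$, and that $D_h(y,x)\ge\frac\mu2\|y-x\|^2$ on $\tilde{\mathcal X}$ for some $\mu>0$. Then for every bounded $U\subseteq\tilde{\mathcal X}_0$ there is an $L_0$ such that $f$ is $(L_0,0)$-smooth relative to $h$ on $U$.*

The proof is in Appendix B. The Euclidean condition of [24] is also a special case.

**Example 2.** Let $\mathcal X$ be the whole space and $h=\frac12\|\cdot\|_2^2$. Let $f$ be twice continuously differentiable with $\|\nabla^2f(x)\|_{\rm op}\le L(x)$. If $\alpha L(x)\le1$, then $L_1\|x(\alpha)-x\|_2\le1$. Grönwall's inequality gives $L(x+t(x(\alpha)-x))\le e^tL(x)$ for $t\in[0,1]$. Hence $D_f(x(\alpha),x)\le(e-2)L(x)\|x(\alpha)-x\|_2^2$, and Definition 1 holds.

For the logarithmic loss, the constants do not depend on the data. The arguments of the two divergences below appear in opposite orders, which is why Definition 1 uses $J_h$.

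**Proposition 3.** *Let $f(x)=-\sum_{i=1}^nw_i\log\operatorname{Tr}(M_ix)$, with $w_i>0$ and $0\ne M_i\succeq0$. Let $h$ be the negative von Neumann entropy. For all positive definite $x$ and $y$,*
$$D_f(y,x)\le\|\nabla f(x)\|_{\rm op}\,D_h(x,y).$$
*In particular, $f$ is $(0,1)$-smooth relative to $h$, with $\|\cdot\|_*=\|\cdot\|_{\rm op}$.*

*Proof.* Put $\lambda:=\|\nabla f(x)\|_{\rm op}$ and $t_i:=\operatorname{Tr}(M_iy)/\operatorname{Tr}(M_ix)$. Then $D_f(y,x)=\sum_iw_i(t_i-1-\log t_i)$. The matrices
$$N_i:=\frac{w_iM_i}{\lambda\operatorname{Tr}(M_ix)}\quad(1\le i\le n),\qquad N_0:=I+\frac{\nabla f(x)}\lambda$$
are positive semi-definite and sum to $I$. For any such family, monotonicity of the quantum relative entropy under measurements [16] states that
$$D_h(x,y)\ge\sum_{i=0}^n\operatorname{kl}\big(\operatorname{Tr}(N_ix),\operatorname{Tr}(N_iy)\big),\qquad\operatorname{kl}(s,t):=s\log\frac st-s+t\ge0,$$
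with $\operatorname{kl}(0,0)=0$. For $i\ge1$, the $i$-th term equals $\lambda^{-1}w_i(t_i-1-\log t_i)$. Dropping the term $i=0$ proves the claim. ∎

For diagonal matrices, the infinitesimal form of this inequality follows from a known Hessian bound for the logarithmic loss; see [8].

**Example 3.** A Poisson inverse problem minimizes $\langle v,x\rangle-\sum_iw_i\log\langle a_i,x\rangle$ on the non-negative orthant. The linear term does not affect $D_f$. By the diagonal case of Proposition 3, this objective is $(\|v\|_\infty,1)$-smooth relative to the negative Shannon entropy.

## 4 Main Result

The rate involves two numbers $p,q\ge0$ such that
$$\|\nabla f(x)\|_*\le p+q\langle\nabla f(x),x-x_0\rangle,\qquad\forall x\in\tilde{\mathcal X}.\tag{5}$$
*Such numbers always exist.* Since $x_0\in\operatorname{int}\operatorname{dom}f$, the function $f$ is at most some $M$ on a ball of radius $\varrho>0$ about $x_0$. Convexity gives $\langle\nabla f(x),x_0+\varrho v-x\rangle\le M-f^\star$ whenever $\|v\|\le1$. Hence (5) holds with $p=(M-f^\star)/\varrho$ and $q=1/\varrho$, however fast the gradient grows elsewhere.

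**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties.*

1. *If $f$ is $(L_0,L_1)$-smooth relative to $h$ on $\tilde{\mathcal X}_0$, then every line search terminates and $f(x_k)$ is non-increasing.*

2. *Under the same condition, put*
$$K:=\frac1{\bar\alpha}+\frac{L_0+L_1p}{\kappa},\qquad k_\star:=\frac{L_1qB}{\kappa}.$$
*For every $u\in\mathcal X\cap\operatorname{dom}f\cap\operatorname{dom}h$ and every $k>k_\star$,*
$$f(x_k)-f(u)\le\frac{K\,[D_h(u,x_0)+B]}{k-k_\star}.$$

3. *In place of any smoothness condition, suppose that at each non-optimal $x\in\tilde{\mathcal X}$ some trial step satisfies (1) strictly. Then every line search terminates. Moreover, $f(x_k)$ decreases to $f^\star$ if either $\{x_k\}$ is bounded, or $D_h(u,\cdot)$ has bounded level sets in $\tilde{\mathcal X}$ for each $u\in\tilde{\mathcal X}$.*

The proof of Statement 2 uses Definition 1 only at the iterates. By Proposition 2, the convergence proved in [14] therefore has rate $O(1/k)$ whenever $h$ is strongly convex.

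Statement 3 is a qualitative complement. Without the word "strictly", its hypothesis only says that the algorithm is well defined. Its level set condition holds for strongly convex $h$ and for the Shannon, von Neumann, and Burg entropies.

**Proposition 4.** *Let $x\in\tilde{\mathcal X}$ be non-optimal. Then (1) holds strictly for all small $\alpha>0$ in each of the following cases.*

1. *$D_f(y,x)=O(J_h(y,x))$ as $y\to x$ in $\tilde{\mathcal X}$.*
2. *$h$ is twice continuously differentiable near $x$, and $\nabla^2h(x)\succ0$.*

The first case includes local relative smoothness. The proof is in Appendix C.

## 5 Proof of Theorem 1

The usual argument [2, 14] bounds the error by a multiple of $1/S_k$. The new step is to apply the same inequality a second time, with the *initial point* as the comparison point. This controls the gradients on average and shows that $S_k$ grows linearly.

### 5.1 Proof of Statement 1

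**Lemma 1.** *Suppose that Definition 1 holds at $x_{k-1}$. Then the $k$-th line search terminates, and either $\alpha_k=\bar\alpha$ or $\alpha_kL(x_{k-1})>\kappa$.*

*Proof.* Every $\alpha$ with $\alpha L(x_{k-1})\le1-\tau$ satisfies (4), and hence (1). If $\alpha_k<\bar\alpha$, then $\alpha_k/r$ was rejected, so $(\alpha_k/r)L(x_{k-1})>1-\tau$. ∎

By (1) and (3), an accepted step does not increase $f$. The iterates thus remain in $\tilde{\mathcal X}_0$, and Statement 1 follows by induction.

### 5.2 Proof of Statement 2

The next two lemmas require only that the iterates are defined. The first is the standard estimate.

**Lemma 2.** *For every $u\in\mathcal X\cap\operatorname{dom}f\cap\operatorname{dom}h$,*
$$D_h(u,x_k)+\sum_{i=1}^k\alpha_i\langle\nabla f(x_{i-1}),x_{i-1}-u\rangle\le D_h(u,x_0)+B,\tag{6}$$
$$D_h(u,x_k)+S_k\,[f(x_k)-f(u)]\le D_h(u,x_0)+B.\tag{7}$$

*Proof.* By (2) and the three-point identity [7],
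$$\alpha_i\langle\nabla f(x_{i-1}),x_i-u\rangle\le D_h(u,x_{i-1})-D_h(u,x_i)-D_h(x_i,x_{i-1}).$$
By (1) and monotonicity of $f(x_i)$,
$$\sum_{i=1}^k\alpha_i\langle\nabla f(x_{i-1}),x_{i-1}-x_i\rangle\le\frac{\bar\alpha}\tau\sum_{i=1}^k[f(x_{i-1})-f(x_i)]\le B.\tag{8}$$
Summing the first inequality and adding (8) gives (6). Then (7) follows from
$$\langle\nabla f(x_{i-1}),x_{i-1}-u\rangle\ge f(x_{i-1})-f(u)\ge f(x_k)-f(u).\qquad∎$$

**Lemma 3.** *For every $k$, we have $\sum_{i=1}^k\alpha_i\|\nabla f(x_{i-1})\|_*\le pS_k+qB$.*

*Proof.* Multiply (5) at $x_{i-1}$ by $\alpha_i$, sum over $i$, and apply (6) with $u=x_0$. ∎

*Proof of Statement 2.* In both cases of Lemma 1,
$$1\le\frac{\alpha_i}{\bar\alpha}+\frac{\alpha_iL(x_{i-1})}\kappa .$$
Summing and using Lemma 3, we obtain
$$k\le\frac{S_k}{\bar\alpha}+\frac{L_0S_k+L_1(pS_k+qB)}\kappa=KS_k+k_\star .$$
Hence $S_k\ge(k-k_\star)/K$, and (7) gives the rate. ∎

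### 5.3 Proof of Statement 3

We use the fact that $D_h(u,\cdot)$ blows up at the boundary when $u$ is an interior point [4]. This fact is also used in [19].

**Lemma 4.** *The map $(x,\alpha)\mapsto x(\alpha)$ is continuous on $\tilde{\mathcal X}\times[0,\infty)$.*

*Proof.* Let $H$ equal $h$ on $\mathcal X$ and $+\infty$ elsewhere. Then $x(\alpha)$ is the unique subgradient of the conjugate $H^*$ at $\nabla h(x)-\alpha\nabla f(x)$. A convex function is differentiable wherever it has a unique subgradient, and its gradient is continuous on the set where it exists [20, Theorems 25.1 and 25.5]. Apply this to $H^*$, $h$, and $f$. ∎

*Proof of Statement 3.* The line search terminates at non-optimal points by hypothesis, and at optimal points because $x(\alpha)=x$. As before, $f(x_k)$ is non-increasing. Suppose that its limit $f_\infty$ exceeds $f^\star$.

Choose $v\in\mathcal X$ with $f(v)<f_\infty$. For small $t>0$, the point $u:=(1-t)v+tx_0$ lies in $\tilde{\mathcal X}$ and satisfies $f(u)<f_\infty$. By (7), both $S_k$ and $D_h(u,x_k)$ are bounded. In particular, $\alpha_k\to0$. Under either hypothesis, $\{x_k\}$ has a limit point $\bar x$, which lies in $\mathcal X\cap\operatorname{dom}f$ by closedness.

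Let $h\le M$ on a ball of radius $\varrho$ about $u$. Convexity of $h$ gives
$$\varrho\|\nabla h(x_k)\|_*\le M-h(u)+D_h(u,x_k).$$
Thus $\nabla h(x_k)$ is bounded, and the Legendre property forces $\bar x\in\tilde{\mathcal X}$. Then $f$ is continuous at $\bar x$, so $f(\bar x)=f_\infty>f^\star$.

Some trial step $\alpha$ therefore satisfies (1) strictly at $\bar x$. By Lemma 4, it satisfies (1) at all points of $\tilde{\mathcal X}$ near $\bar x$. Hence $\alpha_k\ge\alpha$ infinitely often, a contradiction. ∎

## 6 Applications

In this section $d\ge2$ and $\varepsilon\in(0,1]$. Hidden constants depend only on $\bar\alpha$, $r$, and $\tau$. All bounds count iterations, that is, gradient evaluations. Rejected trial steps are not counted.

### 6.1 Portfolio Selection

The best constant rebalanced portfolio minimizes $f(x)=-\frac1n\sum_{i=1}^n\log\langle a_i,x\rangle$ on the probability simplex, where $a_i\in[0,\infty)^d\setminus\{0\}$. Let $h$ be the negative Shannon entropy and $x_0=(1/d,\dots,1/d)$.

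**Corollary 1.** *If $f(x_k)-f^\star>\varepsilon$, then*
$$k\le\Big(\frac1{\bar\alpha}+\frac d\kappa\Big)\Big(1+\frac{\bar\alpha}\tau\Big)\frac{\log d}\varepsilon+\frac{\bar\alpha\,d\log d}{\kappa\tau}.\tag{9}$$

*Proof.* Proposition 3 gives $(L_0,L_1)=(0,1)$. The vector $g:=-\nabla f(x)$ is non-negative and satisfies $\langle g,x\rangle=1$. Therefore
$$\|g\|_\infty\le d\langle g,x_0\rangle=d+d\langle\nabla f(x),x-x_0\rangle,$$
which is (5) with $p=q=d$. Every feasible $u$ satisfies $u\le dx_0$ entrywise, so $\Delta\le\log d$. Also $D_h(u,x_0)\le\log d$. Apply Statement 2 with $u$ a minimizer. ∎

A second argument removes the polynomial dependence on $d$.

**Proposition 5.** *Let $R:=1+(1+\varepsilon^{-1})(1+\bar\alpha/\tau)\log d$. If $f(x_k)-f^\star>\varepsilon$, then $k\le R/\bar\alpha+4R^2/\kappa$.*

*Proof.* Operations and inequalities on vectors are entrywise. Put $g_i:=-\nabla f(x_i)$. Then $x_i=x_{i-1}\exp(\alpha_ig_{i-1})/Z_i$, with normalizing constants $Z_i\ge1$. Let $\Lambda_i:=\sum_{l\le i}\log Z_l$.

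By (7), $S_k\le(\log d+B)/\varepsilon$. Next,
$$0\le D_h(x_i,x_{i-1})=\alpha_i\langle g_{i-1},x_i\rangle-\log Z_i .$$
Since $\langle g_{i-1},x_{i-1}\rangle=1$, inequality (8) gives $\Lambda_k\le S_k+B$. Using $B\le(\bar\alpha/\tau)\log d$, we obtain
$$S_k\le R,\qquad1+\log d+\Lambda_k\le R.$$
As the entries of $x_i$ are at most one, we also have $\sum_{l\le i}\alpha_lg_{l-1}\le\log d+\Lambda_i$.

Define $W_0:=1/d$ and $W_i:=(W_{i-1}+\alpha_i)/Z_i$. From $x_i\ge x_{i-1}/Z_i$ we get $g_i\le Z_ig_{i-1}$, and so $W_ig_i\le W_{i-1}g_{i-1}+\alpha_ig_{i-1}$. Since $W_0g_0\le1$, it follows that
$$W_i\|g_i\|_\infty\le R,\qquad0\le i\le k.$$

If $\alpha_i<\bar\alpha$, Lemma 1 now gives $\alpha_i>\kappa W_{i-1}/R$. Let $k'$ be the number of such indices $i\le k$. Since $\|g_k\|_\infty\ge1$,
$$R\ge W_k\ge d^{-1}e^{-\Lambda_k}(1+\kappa/R)^{k'}.$$
Taking logarithms gives $k'\kappa/(2R)\le\log R+\log d+\Lambda_k\le2R$. There are at most $S_k/\bar\alpha$ other indices. ∎

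### 6.2 Quantum State Tomography

Consider Example 1 with $x_0=I/d$.

**Corollary 2.** *For every data-set, $f_{\rm QST}(x_k)-f^\star>\varepsilon$ implies (9).*

*Proof.* The matrix $G:=-\nabla f_{\rm QST}(x)$ is positive semi-definite, and $\langle G,x\rangle=1$. Hence
$$\|G\|_{\rm op}\le\operatorname{Tr}G=d+d\langle\nabla f_{\rm QST}(x),x-x_0\rangle.$$
Every $u\in\mathcal D$ satisfies $u\preceq dx_0$ and $D_h(u,x_0)\le\log d$. Conclude as in Corollary 1. ∎

The next theorem shows that this bound is tight up to one logarithmic factor, jointly in $d$ and $\varepsilon$.

**Theorem 2.** *For all $\bar\alpha>0$ and $r,\tau\in(0,1)$, there exist $c_0,\varepsilon_0>0$ with the following property. For every $d\ge9$ and $\varepsilon\in(0,\varepsilon_0]$, there is an instance of $f_{\rm QST}$ on which Algorithm 1, started at $I/d$, satisfies*
$$f_{\rm QST}(x_k)-f^\star>\varepsilon\qquad\text{for all}\quad k\le\frac{c_0\,d\log d}{\varepsilon\log(d/\varepsilon)}.$$

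The proof is in Appendix D. In the instance, one $2\times2$ block of the iterate becomes nearly rank-one, and its leading eigenvector turns slowly. A measurement orthogonal to that eigenvector at iteration $l$ has an exceptionally small probability at that iteration alone. Its contribution to the gradient is then large and forces a short step. We supply one such measurement for every iteration after an initial phase.

If the $M_i$ commute, Proposition 5 applies in their common eigenbasis. For fixed $\varepsilon\le\varepsilon_0$, commuting data therefore need $O(\log^2d)$ iterations, whereas a single non-commuting $2\times2$ block can force $\Omega(d)$.

## Appendix A. Proof of Proposition 1

Take $M_1=\dots=M_{n-1}=\operatorname{diag}(1,0)$ and $M_n=\operatorname{diag}(0,1)$. Along $x=\operatorname{diag}(1-t,t)$, the second derivative of $f_{\rm QST}$ is at least $1/(nt^2)$, and that of $h$ is $1/(t(1-t))$. A local constant at $x$ is thus at least $(1-t)/(nt)$. For $t=2^{-n/2}\le1/4$, this exceeds $2^{n/2}/(2n)$. Moreover,
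$$f_{\rm QST}(x)\le\tfrac12\log2+\log\tfrac43<\log2=f_{\rm QST}(I/2).\qquad∎$$

## Appendix B. Proof of Proposition 2

The closure of $U$ is a compact subset of $\mathcal X\cap\operatorname{dom}f$. A finite covering gives $L,\varrho>0$ such that $D_f(y,x)\le LD_h(y,x)$ whenever $x\in U$, $y\in\tilde{\mathcal X}$, and $\|y-x\|\le\varrho$. Put $L_0:=2L+5\Delta/(\mu\varrho^2)$. It suffices to show that $\|x(\alpha)-x\|\le\varrho$ for $x\in U$ and $\alpha\le1/L_0$.

Suppose not, and let $z$ be the point of the segment $[x,x(\alpha)]$ at distance $\varrho$ from $x$. The convex function minimized by $x(\alpha)$ is non-positive on this segment. Therefore
$$D_h(z,x)\le\alpha\langle\nabla f(x),x-z\rangle=\alpha[f(x)-f(z)+D_f(z,x)]\le\alpha\Delta+\tfrac12D_h(z,x).$$
This gives $\mu\varrho^2/2\le2\alpha\Delta\le2\mu\varrho^2/5$, a contradiction. ∎

## Appendix C. Proof of Proposition 4

Write $y=x(\alpha)$. Then $y\ne x$, so $J_h(y,x)>0$. By Lemma 4, $y\to x$ as $\alpha\to0$. In view of (4), it suffices to show that $\alpha D_f(y,x)=o(J_h(y,x))$. This is immediate in the first case.

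In the second case, fix $u\in\mathcal X$ with $\langle\nabla f(x),x-u\rangle>0$. By (2),
$$\alpha\langle\nabla f(x),y-u\rangle\le\|\nabla h(y)-\nabla h(x)\|_*\|u-y\|=O(\|y-x\|).$$
Hence $\alpha=O(\|y-x\|)$. Differentiability gives $D_f(y,x)=o(\|y-x\|)$, while $J_h(y,x)$ is at least a positive multiple of $\|y-x\|^2$ near $x$. ∎

## Appendix D. Proof of Theorem 2

Put $Q:=d/\varepsilon$ and $\delta:=\lceil Q\rceil^{-P}$, where $P$ is a sufficiently large absolute integer. The number $\varepsilon_0$ is chosen afterwards, depending on $P,\bar\alpha,r,\tau$.

We write $O^*(z)$ for a scalar or matrix of norm at most $Q^Cz$, and $\Omega^*(z)$ for a number that is at least $Q^{-C}z$. Here $C$ is absolute, and is independent of $P$ and of the iteration index. For small $\varepsilon_0$, both $\log(1/\delta)$ and any constant depending only on $P,\bar\alpha,r,\tau$ are at most $Q$. The proof needs finitely many inequalities of the form $Q^C\delta^{1/4}<1$, and these determine $P$.

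Let $\Phi(Y):=e^Y/\operatorname{Tr}e^Y$ for Hermitian $Y$. The quantum Pinsker inequality [11] states that $D_h(x,y)\ge\frac12\|x-y\|_1^2$ on $\mathcal D$, where $\|\cdot\|_1$ is the trace norm. Since $J_h(\Phi(Y),\Phi(Y'))=\langle Y-Y',\Phi(Y)-\Phi(Y')\rangle$, it implies
$$\|\Phi(Y)-\Phi(Y')\|_1\le\|Y-Y'\|_{\rm op}.\tag{10}$$

### D.1 A reference trajectory

Set
$$b:=\min\Big\{\frac{1-\tau}4,\frac1{2\sqrt{\bar\alpha}}\Big\},\quad\eta:=4\varepsilon,\quad m:=\lfloor d/3\rfloor,\quad\Gamma:=6\log\frac1\delta,\quad T:=\frac{\log(d/3)}\eta .$$
We may assume $\eta\le b$. Since $d\ge9$, we have $m\ge d/4$ and $T\ge(\log d)/(8\varepsilon)$.

Let $\mathcal J:=\{4,\dots,m+3\}$. Let $A$ be the diagonal matrix with
$$A_{33}=1+\eta,\qquad A_{jj}=1-b\ \text{ for }j\in\{2\}\cup\mathcal J,\qquad A_{jj}=1\ \text{ otherwise}.$$
At least $d/3$ diagonal entries equal one.

Define $z(s):=\Phi(sA)$ and $\mu(s):=\operatorname{Tr}(Az(s))$. Then $\mu(s)\in[1-b,1+b]\subseteq[\frac34,\frac54]$. The derivative $\mu'(s)$ is the variance of $A$ in the state $z(s)$, so $0\le\mu'\le b^2$.

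For $0\le s\le T$, we have $e^{\eta s}\le d/3$ and $\operatorname{Tr}e^{s(A-I)}\le4d/3$. The unit entries of $A$ therefore carry mass at least $1/4$, and
$$z(s)_{11}\ge\frac3{4d},\qquad\frac1d\le z(s)_{33}\le\frac12,\qquad\mu'(s)\ge\frac{\eta^2}{4d}.\tag{11}$$
Let $f_0(x):=-\log\operatorname{Tr}(Ax)$ and $E_j:=e_je_j^\top$. By (11),
$$f_0(z(s))-f_0(E_3)\ge\log\frac{1+\eta}{1+\eta/2}\ge\frac{4\varepsilon}3,\qquad0\le s\le T.\tag{12}$$

Given steps $\beta_k\in(0,\bar\alpha]$, define
$$s_0=t_0=0,\qquad s_{k+1}:=s_k+\frac{\beta_k}{\mu(s_k)},\qquad t_{k+1}:=t_k+\beta_k.$$
The points $z(s_k)$ are the exponentiated gradient iterates for $f_0$ with these steps, and $\beta_k/2\le s_{k+1}-s_k\le2\beta_k$. For the steps chosen below, let $N$ be the last index with $s_N\le T$.

The ratio $\nu_k:=\mu(s_{k+1})/\mu(s_k)$ lies in $[1,2/(1+\tau)]$ by the choice of $b$. Using $\log\nu\ge(\nu-1)/\nu$, we get
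$$\log\nu_k-\tau(\nu_k-1)\ge\tfrac{1-\tau}2(\nu_k-1)\ge0.\tag{13}$$
The left-hand side is the slack in the test (1) for $f_0$.

Put $a_\star:=12\Gamma/((1-r)bm)$. If $a_\star>\bar\alpha$, then $d=O(\log Q)$, and we use the instance $f_0$ itself. By (13), every step equals $\bar\alpha$, so $N\ge T/(2\bar\alpha)-1$. In this case (12) proves the theorem.

From now on, assume $a_\star\le\bar\alpha$. Then $bm\ge12\Gamma/\bar\alpha$, so for small $\varepsilon_0$,
$$m\ge6,\qquad\tau(bm/8-1)>1.\tag{14}$$
Let $a$ be the smallest trial step that is at least $a_\star$, so that $a<a_\star/r$. Take $\beta_k:=\bar\alpha$ until the first index $k_0$ with $bs_{k_0}\ge\Gamma+abm$, and take $\beta_k:=a$ for $k\ge k_0$.

Since $abm=O(\Gamma)$, we have $s_{k_0}=O(\Gamma)\le T/2$ for small $\varepsilon_0$, uniformly in $d$. As $k_0\ge1$, it follows that
$$N\ge\frac T{4a}\ge\frac{c_0\,d\log d}{\varepsilon\log Q}.\tag{15}$$
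Also, $T$, $1/a$, and $N\le2T/a$ are all $O^*(1)$. By (11), the slack in (13) is $\Omega^*(1)$ for $k<N$.

Finally, define the angles $\theta_k:=\delta t_k/(bs_k)=O^*(\delta)$ for $k\ge1$. We have $t_k=\sum_{i<k}\mu(s_i)(s_{i+1}-s_i)$. Monotonicity of $\mu$ and (11) give
$$\mu(s_k)s_k-t_k\ge s_1[\mu(s_1)-\mu(0)]=\Omega^*(1).$$
Moreover,
$$\frac{t_{k+1}}{s_{k+1}}-\frac{t_k}{s_k}=\frac{(s_{k+1}-s_k)(\mu(s_k)s_k-t_k)}{s_ks_{k+1}}.$$
Consequently,
$$|\theta_k-\theta_l|=\Omega^*(\delta)\qquad\text{for distinct }k,l\in\{1,\dots,N\}.\tag{16}$$

### D.2 The instance

The index $l$ ranges over $k_0\le l<N$. Put $j(l):=4+(l\bmod m)\in\mathcal J$ and
$$g_l:=\begin{cases}(bs_{l+1}-\Gamma)/a,&l<k_0+m,\\ b(s_{l+1}-s_{l+1-m})/a,&l\ge k_0+m.\end{cases}$$
Then $bm/2\le g_l=O^*(1)$. For $k_0\le k\le N$ and $j\in\mathcal J$, telescoping gives
$$-bs_k+a\sum_{l<k,\ j(l)=j}g_l\le-\Gamma,\tag{17}$$
with equality if $k>k_0$ and $j=j(k-1)$.

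Define
$$F:=e_1e_2^\top+e_2e_1^\top,\qquad v_l:=-\sin\theta_l\,e_1+\cos\theta_l\,e_2,\qquad M_l:=g_lE_{j(l)}+\delta^2v_lv_l^\top+\delta^5I.$$
With $w:=1-2\delta-(N-k_0)\delta^5>0$, the objective is
$$f(x):=-w\log\operatorname{Tr}(Ax)-2\delta\log\operatorname{Tr}\big((I+\tfrac12F)x\big)-\delta^5\sum_l\log\operatorname{Tr}(M_lx).$$
All the measurement matrices are positive definite. The weights sum to one and are integer multiples of $\delta^5$. After repeating matrices, $f$ is thus an instance of $f_{\rm QST}$ with $n=\delta^{-5}$. Since $\delta^5\le\operatorname{Tr}(M_lx)=O^*(1)$ on $\mathcal D$,
$$f=f_0+O^*(\delta)\quad\text{uniformly on }\mathcal D.\tag{18}$$

Let $x_k$ be the iterates of Algorithm 1 for $f$. Put
$$c_{l,k}:=\frac{\delta^5}{\operatorname{Tr}(M_lx_k)}\in(0,1],\qquad\sigma_k:=\sum_{i<k}\frac{w\beta_i}{\operatorname{Tr}(Ax_i)}.$$
Up to a multiple of $I$, the matrix $-\nabla f(x_k)$ equals
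$$H_k:=\frac{w(A-I)}{\operatorname{Tr}(Ax_k)}+\frac{\delta F}{1+\frac12\operatorname{Tr}(Fx_k)}+\sum_lc_{l,k}\big(g_lE_{j(l)}+\delta^2v_lv_l^\top\big).$$
Let $Y_k:=\sum_{i<k}\beta_iH_i$. This matrix is real, and is diagonal apart from its leading $2\times2$ block.

### D.3 The algorithm follows the reference trajectory

**Lemma 5.** *For $0\le k<N$, the following hold.*

- *(a) $c_{l,k}\le\delta^{3/4}$ for $l\ne k$, and $c_{k,k}\ge1-\delta^{1/4}$ if $k\ge k_0$.*
- *(b) $|\sigma_{k+1}-s_{k+1}|\le1$.*
- *(c) $\alpha_{k+1}=\beta_k$.*

*Moreover, $x_N=z(s_N)+O^*(\delta^{3/4})$.*

*Proof.* Assume (a)–(c) at all indices below $k$. These hypotheses contain no hidden constants, so the exponents hidden in $O^*$ do not grow during the induction. By (c), we have $x_i=\Phi(Y_i)$ for $i\le k$, and $x_k(\alpha)=\Phi(Y_k+\alpha H_k)$.

*Step 1: the states.* Call an index $i$ *good* if (a) holds at all indices below $i$ and $|\sigma_i-s_i|\le1$. Every $i\le k$ is good. If $i\ge k_0$ is good and $j\in\mathcal J$, then (17) gives
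$$(Y_i)_{jj}=-b\sigma_i+a\sum_{l<i,\ j(l)=j}g_l+O^*(\delta^{1/4})\le-\Gamma+2.\tag{19}$$
Since $(Y_i)_{33}\ge0$, we have $\operatorname{Tr}e^{Y_i}\ge1$. Hence $\Phi(Y_i)_{jj}=O(\delta^6)$ for these $i$ and $j$.

We claim that every good $i$ satisfies
$$\Phi(Y_i)=z(\sigma_i)+O^*(\delta^{3/4}).\tag{20}$$
For $i\le k_0$, we have $Y_i=\sigma_i(A-I)+O^*(\delta^{3/4})$, and (10) applies. For $i>k_0$, both states in (20) put mass $O^*(\delta^6)$ on $\mathcal J$. On the complementary block, $Y_i$ and $\sigma_i(A-I)$ differ by $O^*(\delta)$. Applying (10) to that block proves the claim.

By (20), for all $i\le k$,
$$\sigma_{i+1}=\sigma_i+\beta_i/\mu(\sigma_i)+O^*(\delta^{3/4}).$$
The map $s\mapsto s+\beta_i/\mu(s)$ is non-expansive, because $0\le\beta_i\mu'/\mu^2\le\frac{16}9\bar\alpha b^2<1$. The errors therefore accumulate at most additively, over at most $N=O^*(1)$ steps. Thus
$$\sigma_i=s_i+O^*(\delta^{3/4}),\qquad i\le k+1.\tag{21}$$
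This proves (b), and gives $x_k=z(s_k)+O^*(\delta^{3/4})$.

*Step 2: proof of (a).* If $k=0$, then $v_l^\top x_0v_l=1/d$, so $c_{l,0}\le d\delta^3$. Now let $k\ge1$.

Each $Y_i$ is within $O^*(\delta)$ of a diagonal matrix. By (10), $\operatorname{Tr}(Fx_i)=O^*(\delta)$ for $i\le k$. The leading block of $Y_k$ is therefore
$$\begin{pmatrix}0&\delta t_k\\ \delta t_k&-b\sigma_k\end{pmatrix}+O^*(\delta^2).$$
Its top eigenvector is $(\cos\varphi,\sin\varphi)$, where $|\varphi|<\pi/4$ and
$$\tan2\varphi=\frac{2\delta t_k+O^*(\delta^2)}{b\sigma_k+O^*(\delta^2)}.$$
By (21) and $s_k\ge\bar\alpha/2$, we have $\varphi=\theta_k+O^*(\delta^{7/4})$. The two eigenvalues of the block differ by at least $bs_k-1$.

Let $\lambda_+\ge\lambda_-$ be the eigenvalues of the leading block of $x_k$. By (11), $\lambda_+\ge(x_k)_{11}\ge1/(2d)$. If $k\ge k_0$, then $\lambda_-\le e^{1-bs_k}\le e\delta^6$. We have
$$v_l^\top x_kv_l=\lambda_+\sin^2(\varphi-\theta_l)+\lambda_-\cos^2(\varphi-\theta_l).$$

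For $l\ne k$, this is $\Omega^*(\delta^2)$ by (16). Hence $\operatorname{Tr}(M_lx_k)=\Omega^*(\delta^4)$, and $c_{l,k}=O^*(\delta)\le\delta^{3/4}$.

For $l=k\ge k_0$, it is $O^*(\delta^{7/2})$. Together with (19), this gives
$$\operatorname{Tr}(M_kx_k)=\delta^5\big(1+O^*(\delta^{1/2})\big),$$
so $c_{k,k}\ge1-\delta^{1/4}$. This proves (a), and $k+1$ is good.

*Step 3: the step $\beta_k$ passes the test.* Let $y:=x_k(\beta_k)=\Phi(Y_{k+1})$. By (20) and (21), $y=z(s_{k+1})+O^*(\delta^{3/4})$. By (a),
$$H_k=\frac{A-I}{\mu(s_k)}+c_{k,k}\,g_kE_{j(k)}+O^*(\delta^{3/4}),\tag{22}$$
where the middle term is absent if $k<k_0$. When present, it contributes $O^*(\delta^6)$ to $\langle H_k,y-x_k\rangle$, by (19). Using (18), we obtain
$$f(x_k)-f(y)=\log\nu_k+O^*(\delta^{3/4}),\qquad\langle\nabla f(x_k),x_k-y\rangle=\nu_k-1+O^*(\delta^{3/4}).$$
The slack in (13) is $\Omega^*(1)$, so (1) holds. This proves (c) when $\beta_k=\bar\alpha$.

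*Step 4: all larger trial steps fail.* Let $k\ge k_0$, $j:=j(k)$, and $a/r\le\alpha\le\bar\alpha$. Then $x_k(\alpha)=\Phi(Y')$, where $Y':=Y_{k+1}+(\alpha-a)H_k$. The equality case of (17), together with (19), (21), and (22), gives
$$Y'_{jj}=-\Gamma+(\alpha-a)\Big(g_k-\frac b{\mu(s_k)}\Big)+O^*(\delta^{1/4}).$$
Here $\alpha-a\ge(1-r)a_\star$. Also $g_k-b/\mu(s_k)\ge bm/4$, since $m\ge6$. The product is thus at least $3\Gamma$, and $Y'_{jj}\ge\Gamma$.

We also have $Y'_{33}\le\eta(T+1+2\bar\alpha)\le\log d$ for small $\varepsilon_0$. The other diagonal entries indexed by $\mathcal J$ are negative, by (19) and (22). The leading block has eigenvalues at most $O^*(\delta)$, and the remaining entries vanish. Since $e^\Gamma\ge d^2$, it follows that $x_k(\alpha)_{jj}\ge1/2$.

In (22), the first term contributes at least $-2b/\mu(s_k)\ge-2/3$ to $\langle H_k,x_k(\alpha)-x_k\rangle$. As $c_{k,k}\ge1/2$ and $(x_k)_{jj}=O(\delta^6)$, we get
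$$\langle\nabla f(x_k),x_k-x_k(\alpha)\rangle\ge g_k/4-1\ge bm/8-1.$$
On the other hand, (18) gives
$$f(x_k)-f(x_k(\alpha))\le\log\tfrac53+O^*(\delta)\le1.$$
By (14), the test (1) fails. This proves (c) and completes the induction. The estimate for $x_N$ follows from Step 3 with $k=N-1$. ∎

*Proof of Theorem 2.* By Lemma 5, (12), and (18),
$$f(x_N)-f^\star\ge f(x_N)-f(E_3)\ge\frac{4\varepsilon}3-O^*(\delta^{3/4})>\varepsilon.$$
Since $f(x_k)$ is non-increasing, the same bound holds for every $k\le N$. The theorem follows from (15). ∎
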